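# Minimax Selection Policies for Ranking and Selection with Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-stage procedure of Shen, Hong, and Zhang for ranking and selection with covariates selects the alternative with the largest least-squares prediction. This policy performs worst when the covariates are irrelevant to the decision. We ask how many samples the best policy needs to guarantee the same average probability of correct selection, with no restriction on the regression coefficients. We find the exact answer as the number of independent covariates grows. With many alternatives, the two-stage procedure takes $11+5\sqrt5\approx22.2$ times the necessary number of samples. A factor of 2 comes from its calibration. The remaining factor, the fifth power of the golden ratio, comes from the least-squares policy. With two alternatives, we determine the minimax sample size among all sequential procedures; at the 95% level it is smaller than that of the two-stage procedure by a factor of about 4.6. We also obtain the minimax expected regret of two-stage sampling for every fixed number of alternatives. One shrinkage policy attains all three limits.

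## 1. Introduction

In ranking and selection with covariates (R&S-C), a simulation experiment produces a policy that assigns one of $k$ alternatives to each individual. Shen et al. (2021) model the mean performances as linear in the covariates. They require that a random individual receive an alternative within $\delta$ of the best with probability at least $1-\alpha$, and they denote this probability by $\mathrm{PCS_E}$. Their Procedure TS meets the requirement by comparing least-squares predictions. They identify its worst case as the generalized slippage configuration (GSC), in which one alternative beats all others by exactly $\delta$ for everyone.

The GSC is a curious worst case, because it calls for no personalization. All alternatives have the same slopes, and a policy that compares only intercepts does very well there. The GSC is hard for the least-squares policy because that policy follows the noise in the estimated slopes. This raises a question. *What is least favorable for the problem itself, and how many samples does the best policy need?*

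### 1.1. Main Contributions

First, we prove a sharp inequality for selection under a correlated normal prior. Among all such priors, the Bayes regret is largest for independent means whose variance is $1/\varphi$ times the noise variance, where $\varphi=(1+\sqrt5)/2$.

Second, we propose Procedure TSS, which samples as Procedure TS does but shrinks the matrix of estimated slopes before selecting. With many covariates, the distribution of the mean performances over the population can be learned and used as a prior. The resulting guarantees are frequentist, and they are uniform over all coefficients and all unknown, unequal variances.

Third, we prove matching lower bounds. They show that the hardest configurations have equal intercepts and different slopes, which is the reverse of the GSC.

### 1.2. Related Literature

Without covariates and with equal variances, selecting the largest sample mean is minimax (Bahadur and Goodman 1952). Jacobovic and Zuk (2017) study the constants of the classical two-stage procedures for large $k$.

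For R&S-C, Du et al. (2024) optimize the large-deviations rate of the plug-in policy through the allocation. Ding et al. (2026) improve on Procedure TS with sequential stopping rules, which certify the plug-in choice in each context separately. For linear contextual bandits, Zanette et al. (2021) and Brunskill et al. (2026) bound the simple regret up to constant and logarithmic factors. These results do not give the minimax constant for $\mathrm{PCS_E}$, and we know of no earlier result that does.

The closest work is on treatment choice. When the effects at different covariate values are unrelated, deciding separately at each value is minimax (Stoye 2009). Ishihara and Kurisu (2022) reduce the maximum regret for two treatments by shrinkage, given a bound on the heterogeneity of the effects. We assume no such bound. Gupta and Kallus (2022) show that shrinkage helps when many optimization problems are solved together.

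Several of our tools are borrowed. The shrinkage formula is essentially the matrix estimator of Efron and Morris (1972). Using normal priors for exact minimax constants follows Pinsker (1980), and coupling normal vectors through matrix square roots is classical (Olkin and Pukelsheim 1982). Setting aside influential coordinates before a normal approximation is standard in the study of halfspaces (Gopalan et al. 2010).

Section 2 formulates the problem, and §3 states the inequality for normal priors. Section 4 presents the procedure, §5 gives the lower bounds and the comparison with Procedure TS, and §6 concludes. All proofs are in the e-companion.

## 2. Problem Formulation

A sample of alternative $i$ at $x\in\mathbb R^d$ is distributed as $\mathcal N(x^\top\beta_i,\sigma_i^2)$, independently of other samples. The covariate vector $X$ of an individual is independent of the experiment. A policy $\hat\imath$, computed from the samples and possibly randomized, has regret
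$$R=\max_i X^\top\beta_i-X^\top\beta_{\hat\imath(X)},$$
and $\mathrm{PCS_E}=\mathbb P(R<\delta)$. A procedure is *valid* if $\mathrm{PCS_E}\ge1-\alpha$ for all $\beta_i\in\mathbb R^d$ and all $\sigma_i>0$.

Let $p=d-1$. The design region is the cube $\{1\}\times[-1,1]^p$.

**Assumption 1.** $X=(1,X_2,\dots,X_d)^\top$, where $X_2,\dots,X_d$ are i.i.d. from a fixed distribution with mean zero, known variance $v$, finite fourth moment, and bounded density. The $m\times d$ design matrix $\mathcal X$ consists of corners of the cube and satisfies $\mathcal X^\top\mathcal X=mI$.

After an affine change of variables, this covers uniform covariates on a box with the extreme design of Shen et al. (2021), or with an orthogonal fraction of that design.

**Assumption 2.** $p\to\infty$ and $k\ge2$. Either the covariates are normal and $k=o(p)$, or $k\le p^{1/80}$.

The exponent $1/80$ has not been optimized.

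### 2.1. Two-Stage Sampling

*Two-stage sampling with constant $h$* first runs $n_0\ge2$ replications of the design for each alternative. It computes the residual variance $S_i^2$, which has $\nu=n_0m-d\ge d$ degrees of freedom. It then brings the number of replications to $N_i=\max\{\lceil h^2S_i^2/\delta^2\rceil,n_0\}$.

The variance $S_i^2$ is independent of the first-stage least-squares estimate and of all later samples. Hence, given $S=(S_1,\dots,S_k)$, the final least-squares estimates are independent, with
$$\hat\beta_i\sim\mathcal N\big(\beta_i,\ \sigma_i^2I/(mN_i)\big).\tag{1}$$
This is the extended Stein's lemma of Shen et al. (2021).

It is convenient to replace $h$ by $z=h\sqrt{m/(pv)}$. The expected total sample size is at least
$$z^2\,pv\sum_{i=1}^k\sigma_i^2/\delta^2,\tag{2}$$
and it exceeds (2) by at most $kmn_0$. Ratios of $z^2$ are therefore ratios of sample sizes when the second stage dominates.

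### 2.2. Three Sampling Constants

Procedure TS uses the least-squares policy $\arg\max_i x^\top\hat\beta_i$. Its constant $z_{\rm TS}$ solves
$$\mathbb E\prod_{i=2}^k\Phi\left(\frac{z}{\sqrt{(\nu/\chi_1+\nu/\chi_i)\,|X|^2/(pv)}}\right)=1-\alpha,\tag{3}$$
where the $\chi_i$ are independent $\chi^2_\nu$ variables and $\Phi$ is the standard normal distribution function.

Let $z_{\rm LS}$ be the infimum of the $z$ for which two-stage sampling with the least-squares policy is valid. Let $z_*$ be the infimum of the $z$ for which it is valid with *some* policy. Our goal is to find $z_*$.

We measure performances in units of $\tau=\delta/z$. Put
$$\xi_l=X_{l+1}/\sqrt v,\qquad a_i=\beta_{i1}/\tau,\qquad B_{il}=\sqrt v\,\beta_{i,l+1}/\tau.\tag{4}$$
An individual's vector of mean performances is then $\mu=a+B\xi$. Its least-squares estimate has errors of variance about one.

We write $|\cdot|$, $|\cdot|_\infty$, and $\|\cdot\|$ for the Euclidean, maximum, and operator norms. The $i$th row of $B$ is $B_i$, and $B_T$ consists of the columns in a set $T$.

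## 3. Normal Priors and the Golden Ratio

Let $Z,Z_1,Z_2,\dots$ be independent standard normal variables. Define
$$\kappa=\varphi^{-5/2}\approx0.3003,\qquad w_k=\mathbb E\max_{i\le k}Z_i,\qquad \rho(y)=\sup_{s>0}\,2\,\mathbb E\big[\Phi(-sZ)\,\mathbb 1\{sZ\ge y\}\big].$$
For $x\in\mathbb R^2$, write $x_-=(x_1-x_2)/\sqrt2$.

Suppose for the moment that $\mu\sim\mathcal N(b,K)$ is observed with independent $\mathcal N(0,I)$ noise. The posterior mean $M$ and the residual $U=\mu-M$ are independent, with
$$M\sim\mathcal N(b,Q),\quad U\sim\mathcal N(0,V),\quad Q=K^2(K+I)^{-1},\quad V=K(K+I)^{-1}.\tag{5}$$
Let $F=\max_i(M_i+U_i)-\max_iM_i$. Then $\mathbb EF$ is the Bayes regret.

**Lemma 1.** *For every $b\in\mathbb R^k$ and every positive semidefinite $K$:*

1. *$\mathbb EF\le\kappa w_k$, with equality if $b=0$ and $K=\varphi^{-1}I$.*
2. *$\mathbb P(F>\kappa w_k+4t)\le2e^{-t^2/2}$ for all $t>0$.*
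3. *If $k=2$ and $u=\operatorname{Var}U_-$, then $\mathbb E\,\Phi\big(-(y+|M_-|)/\sqrt u\big)\le\rho(y)$ for all $y>0$.*

*Moreover, $\rho$ decreases continuously and strictly from $1/2$ to $0$ on $(0,\infty)$, and $\rho(y)<\Phi(-y)$.*

These bounds do not depend on $K$. This is why we need no bound on the slopes.

## 4. A Two-Stage Procedure with Shrinkage

### 4.1. The Procedure

For a matrix $W$ of full row rank, let $W^\sharp=(WW^\top)^{-1}W$.

**Procedure TSS.**

**Setup:** Choose $z>0$, which determines $h$ and $\tau$. Let $\theta=p^{-1/5}$, $\gamma=p^{-1/25}$, and $T=\{1,\dots,p\}$. For normal covariates, set $\gamma=0$ and skip Screening.

**Sampling:** Run two-stage sampling with constant $h$. Add to each coordinate of $\hat\beta_i$ an independent centered normal variable with variance $(\delta^2/h^2-S_i^2/N_i)/m$. Rescale as in (4) to obtain $\hat a$ and $\hat B$.

**Screening:** Delete from $T$ every $l$ such that $|\hat B_{il}-\hat B_{jl}|>\theta|\hat B_i-\hat B_j|$ for some $i,j$. Then, while some column of $\hat B_T^\sharp$ has norm greater than $\theta$, delete the index of one such column from $T$ and recompute.

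**Shrinkage:** Let $J$ be the complement of $T$. Set
$$\bar B_J=\hat B_J,\qquad \bar B_T=\hat B_T-\hat B_T^\sharp.$$
If at any point in these two steps $\hat B_T\hat B_T^\top$ has an eigenvalue below $1/4$, set $\bar B=\hat B$ instead.

**Selection:** Draw $\zeta\sim\mathcal N(0,I_k)$ once. Return the policy that selects the largest coordinate of $\bar\mu=\hat a+\gamma\zeta+\bar B\xi$.

*Remark 1.* Shrinkage is the essential step. With $K=B_TB_T^\top$, the matrix $\hat B_T\hat B_T^\top$ estimates $K+I$, so $\bar\mu$ imitates the posterior mean in (5). The added noise equalizes the precisions of the alternatives, and $\gamma\zeta$ breaks near-ties. Screening exempts from shrinkage the few covariates that are too influential for a normal approximation.

### 4.2. Statistical Validity

**Theorem 1.** *Under Assumptions 1 and 2, Procedure TSS has the following properties, uniformly over all $\beta_i$ and $\sigma_i$.*

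1. *If $k\to\infty$ and $z^2=(1+\epsilon)\,2\kappa^2\log k$ for a fixed $\epsilon>0$, then $\mathrm{PCS_E}\to1$.*
2. *If $k=2$ and $z=\sqrt2\,y$ is fixed, then $\mathrm{PCS_E}\ge1-\rho(y)-o(1)$.*
3. *If $k$ and $z$ are fixed, then $\mathbb ER\le(\kappa w_k+o(1))\,\delta/z$.*

The proof, in §EC.3, reduces the behavior of the policy to Lemma 1.

## 5. Least Favorable Configurations

### 5.1. Lower Bounds

Each part of Theorem 1 is sharp, even when the alternatives have a common known variance.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $\sigma_1=\dots=\sigma_k=\sigma$ is known. The following statements hold for every policy.*

1. *Let $k\to\infty$ and fix $\epsilon\in(0,1)$. Any deterministic allocation of at most $(1-\epsilon)\,2\kappa^2kpv\sigma^2\delta^{-2}\log k$ samples to alternatives and points of the cube has $\inf_\beta\mathrm{PCS_E}\to0$.*
2. *Let $k=2$ and fix $y>0$. Consider any procedure that adaptively chooses the alternatives, the points of the cube, and when to stop. If its expected sample size is at most $4y^2pv\sigma^2/\delta^2$ for all $\beta$, then $\inf_\beta\mathrm{PCS_E}\le1-\rho(y)+o(1)$.*
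3. *If $k$ and $z$ are fixed, two-stage sampling has $\sup_{\beta,\sigma}\mathbb ER\ge(\kappa w_k-o(1))\,\delta/z$.*

All three bounds come from configurations with equal intercepts and independent normal slopes. In parts 1 and 3, the mean performance of each competing alternative varies over the population with variance about $\tau^2/\varphi$. With less variation, a wrong choice costs less. With more variation, the best alternative is easier to recognize.

### 5.2. Comparison with Procedure TS

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, and fix $\alpha\in(0,1/2)$.*

1. *If $k\to\infty$, then*
$$z_{\rm TS}^2\sim4\log k,\qquad z_{\rm LS}^2\sim2\log k,\qquad z_*^2\sim2\varphi^{-5}\log k.$$
*In particular, $z_{\rm TS}^2/z_*^2\to2\varphi^5=11+5\sqrt5$.*
2. *If $k=2$, then $z_{\rm TS}\to\sqrt2\,\Phi^{-1}(1-\alpha)$ and $z_*\to\sqrt2\,\rho^{-1}(\alpha)$, which is strictly smaller.*

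Numerical integration gives $\rho^{-1}(0.05)\approx0.77$, whereas $\Phi^{-1}(0.95)\approx1.645$. The ratio of sample sizes is about $4.6$.

*Remark 2.* Shen et al. (2021) leave open whether sequential procedures have an advantage in R&S-C. Consider two alternatives with a common variance, many covariates, and large $\sigma/\delta$. Theorems 1 and 2 show that in this case sequential sampling has no first-order advantage over Procedure TSS in worst-case expected sample size.

## 6. Conclusions

The criterion $\mathrm{PCS_E}$ averages over a population, and with many covariates that population supplies a prior which can be learned from the experiment. Using this prior lowers the worst-case sample size by an explicit factor, with no assumption on the coefficients.

Our guarantees are asymptotic in the number of covariates, whereas that of Procedure TS holds in every dimension. We have not determined how large $p$ must be for the savings to appear in practice. For $k\ge3$, our lower bounds do not cover general adaptive or randomized allocations. Discrete covariates and the regime $k\gg p$ also remain open.

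# E-Companion: Technical Proofs

From now on, regret is measured in units of $\tau$, so an incorrect selection is the event $R\ge z$. Constants $C$ depend at most on the distribution of $X_2$. All error terms are uniform in the coefficients and variances. We use the standard facts $w_k\le\sqrt{2\log k}$ and $\max_{i\le k}Z_i/\sqrt{2\log k}\to1$ in probability.

## EC.1. Proof of Lemma 1

Let $f(s)=s-s^2/\sqrt{1+s^2}$. With $x=s/\sqrt{1+s^2}$, we have $f^2=x^2(1-x)/(1+x)$. The logarithmic derivative $2/x-2/(1-x^2)$ vanishes on $(0,1)$ only at $x=1/\varphi$. Therefore
$$\max_{s\ge0}f(s)=\kappa,\quad\text{attained at }s^2=1/\varphi.\tag{EC.1}$$
If $b=0$ and $K=s^2I$, then $\mathbb EF=f(s)w_k$. This gives the case of equality.

*Parts 1 and 2.* Let $Q_1$ be obtained from $Q$ by truncating its eigenvalues at 3. Write $M=b'+M'$, where $b'\sim\mathcal N(b,Q-Q_1)$, $M'\sim\mathcal N(0,Q_1)$, and $U$ are independent. Put
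$$\Gamma=(Q_1+V)^{1/2}-Q_1^{1/2}.$$
All these matrices are functions of $K$. On an eigenvector of $K$ with eigenvalue $s^2$, the eigenvalue of $\Gamma$ is $f(s)$ if no truncation occurs. Otherwise it lies in $[0,2-\sqrt3]$, because $V\preceq I$. Since $2-\sqrt3<\kappa$, we get $\Gamma^2\preceq\kappa^2I$.

With $g\sim\mathcal N(0,I_k)$,
$$\mathbb E[F\mid b']=\mathbb E_g\max_i\big(b'+(Q_1+V)^{1/2}g\big)_i-\mathbb E_g\max_i\big(b'+Q_1^{1/2}g\big)_i\le\mathbb E\max_i(\Gamma g)_i\le\kappa w_k.$$
For the last step, add to $\Gamma g$ an independent $\mathcal N(0,\kappa^2I-\Gamma^2)$ vector and apply Jensen's inequality. This proves part 1.

Given $b'$, the coordinates of $M+U$ and of $M$ have variance at most 4. By Gaussian concentration, each of the two maxima deviates from its conditional mean by more than $2t$ in a given direction with probability at most $e^{-t^2/2}$. This proves part 2.

*Part 3.* If $u=0$, the left side is read as zero. Otherwise, call it an error to select alternative 1 when $\mu_-\le-y$, or alternative 2 when $\mu_-\ge y$. The posterior error probabilities of the two choices are $\Phi(-(y\pm M_-)/\sqrt u)$. So the left side is the smallest error probability of any rule.

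This probability can only increase if the rule sees just the difference of the two observations, that is, $\mu_-$ plus standard normal noise. The restricted optimum has the same form, with a scalar normal posterior mean centered at $b_-$. The absolute value of that posterior mean is stochastically smallest when $b_-=0$. In that case the best rule follows the sign of the observation. Its error probability is $2\mathbb E[\Phi(-sZ)\mathbb 1\{sZ\ge y\}]\le\rho(y)$, where $s^2=\operatorname{Var}\mu_-$.

*Properties of $\rho$.* Substituting $s=y/t$ gives
$$\rho(y)=\sup_{t>0}2\,\mathbb E[\Phi(-yZ/t)\mathbb 1\{Z\ge t\}].$$
The expression under the supremum is continuous in $t$ and vanishes as $t\to0$ or $t\to\infty$, so the supremum is attained. The expression is strictly decreasing in $y$, Lipschitz in $\log y$ uniformly in $t$, and less than $\Phi(-y)$. It tends to $\Phi(-t)$ as $y\to0$. The stated properties follow. ∎

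## EC.2. Two Auxiliary Lemmas

Let $G=\hat B-B$. Let $\ell=0$ for normal covariates and $\ell=\lceil3k^2/\theta^2\rceil$ otherwise. For a sufficiently large constant $C_0$, put
$$\eta=C_0\sqrt{\big(k+(\ell+1)\log p\big)/p}.$$
Assumption 2 gives $\eta\to0$. For non-normal covariates, $\eta\le Ckp^{-3/10}\sqrt{\log p}$, so $\eta\le\theta$ for large $p$.

**Lemma 2.** *With probability $1-o(1)$, $|\hat a-a|_\infty\le\eta$ and the following holds for every set $J$ of at most $\ell$ columns, with complement $T$. We have $\|G_J\|\le\eta$, and there is a $k\times|T|$ matrix $G'$ with*
$$G'G'^\top=I,\qquad G'B_T^\top=0,\qquad\|G_T-G'\|\le\eta.$$

*Proof.* By (1) and the Sampling step, $G=\Lambda G^0/\sqrt p$. Here $G^0$ has independent standard normal entries, and $\Lambda$ is diagonal with
$$\Lambda_{ii}^2=1+\frac{h^2S_i^2}{\delta^2N_i}\left(\frac{\sigma_i^2}{S_i^2}-1\right).$$
Given $S$, we also have $\hat a_i-a_i\sim\mathcal N(0,\Lambda_{ii}^2/(pv))$. The factor $h^2S_i^2/(\delta^2N_i)$ is at most one, and $k\le p\le\nu$. Chi-square and normal tail bounds therefore show that $\|\Lambda-I\|$ and $|\hat a-a|_\infty$ are at most $C\sqrt{\log p/p}$ with probability $1-o(1)$.

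For $n_1\le n_2$, the singular values of an $n_1\times n_2$ standard normal matrix lie within $\sqrt{n_1}+t$ of $\sqrt{n_2}$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Let the columns of $O_T$ be an orthonormal basis of the row space of $B_T$; there are at most $k$ of them. Apply the bound to $G^0_T$, $G^0_J$, and $G^0_TO_T$, transposing if necessary, with $t^2=4(\ell+1)\log p$. Take a union bound over the at most $p^{2\ell}$ sets $J$.

For $C_0$ large enough, with probability $1-o(1)$ and for all $J$, the singular values of $G_T$ are within $\eta/3$ of one, and $\|G_J\|$ and $\|G_TO_T\|$ are at most $\eta/3$. Obtain $G'$ from $G_T(I-O_TO_T^\top)$ by replacing its $k$ singular values by one. Then $\|G_T-G'\|\le\eta/3+2\eta/3$. ∎

**Lemma 3.** *Let $\omega$ have independent coordinates, each standard normal or distributed as $\xi_1$. Obtain $\omega'$ by replacing the coordinates in a set $T$ with independent standard normal variables. Let $f_1,\dots,f_n$ be nonconstant affine functions whose coefficient vectors $c_j$ satisfy $|c_{jl}|\le\vartheta|c_j|$ for all $l\in T$. Then any event determined by the signs of the $f_j$ has probabilities under $\omega$ and $\omega'$ that differ by at most $Cn^{3/2}\vartheta^{1/4}$.*

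*Proof.* Normalize so that $|c_j|=1$. A linear combination of independent variables with densities at most $D_0$, with a unit coefficient vector, has density at most $\sqrt2D_0$ (Rudelson and Vershynin 2015, Theorem 1.2). Hence, under either law, $\mathbb P(\min_j|f_j|\le\lambda)\le Cn\lambda$.

Let $H:[0,1]^n\to[0,1]$ be the multilinear extension of the Boolean function that defines the event. Its partial derivatives of order at most three are bounded by 8. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,-1]$ and to 1 on $[1,\infty)$. The function
$$\Psi=H\big(\psi(f_1/\lambda),\dots,\psi(f_n/\lambda)\big)$$
equals the indicator of the event unless $\min_j|f_j|\le\lambda$. Also,
$$\sum_{l\in T}\sup|\partial_l^3\Psi|\le C\lambda^{-3}\sum_{l\in T}\Big(\sum_j|c_{jl}|\Big)^3\le C\lambda^{-3}n^2\sum_j\sum_{l\in T}|c_{jl}|^3\le C\lambda^{-3}n^3\vartheta.$$

Replace the coordinates in $T$ one at a time. Their first two moments agree, so Taylor's theorem gives $|\mathbb E\Psi(\omega)-\mathbb E\Psi(\omega')|\le C\lambda^{-3}n^3\vartheta$. Taking $\lambda=n^{1/2}\vartheta^{1/4}$ completes the proof. ∎

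## EC.3. Proof of Theorem 1

Take $p$ large enough that $\eta\le1/2$, and fix $(\hat a,\hat B)$ in the event of Lemma 2. Until Step 4, probabilities are conditional on these estimates.

**Step 1: Screening deletes at most $\ell$ indices.** Suppose $|J|\le\ell$. Put $K=B_TB_T^\top$ and $W=B_T+G'$. Then
$$WW^\top=K+I,\qquad\|\hat B_T-W\|\le\eta.\tag{EC.2}$$
The singular values of $\hat B_T$ are thus at least $1/2$. It follows that $\|\hat B_T^\sharp\|\le2$ and $\operatorname{tr}(\hat B_T\hat B_T^\top)^{-1}\le4k$.

The first part of Screening deletes at most $\theta^{-2}$ indices for each pair, so at most $k^2/(2\theta^2)$ in all. In the second part, let $\Omega=\hat B_T\hat B_T^\top$, and let $c$ be the column of $\hat B_T$ being deleted. While the new set $J$ has size at most $\ell$, the Sherman–Morrison formula gives
$$\operatorname{tr}(\Omega-cc^\top)^{-1}-\operatorname{tr}\Omega^{-1}=\frac{|\Omega^{-1}c|^2}{1-c^\top\Omega^{-1}c}>\theta^2.$$
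After $\lfloor4k/\theta^2\rfloor+1$ such deletions, we would still have $|J|\le\ell$, but the trace would exceed $4k$. So Screening stops earlier. The fallback $\bar B=\hat B$ is not used, and (EC.2) holds for the final $T$.

**Step 2: The covariates in $T$ may be replaced by normal ones.** Let $R'$ be the regret of the same policy when $\xi_T$ is replaced by an independent standard normal vector $g$. We claim that, uniformly in $t$,
$$\mathbb P(R\ge t)\le\mathbb P(R'\ge t-2\sqrt\gamma)+o(1).\tag{EC.3}$$
For normal covariates there is nothing to prove. Otherwise, let $\zeta_0$ be a further independent standard normal variable. The event $\{R+\gamma\zeta_0\ge t'\}$ is determined by the signs of at most $2k^2$ affine functions of $(\xi,\zeta,\zeta_0)$:
$$\bar\mu_i-\bar\mu_j\quad(i<j),\qquad\mu_j-\mu_i+\gamma\zeta_0-t'\quad(\text{all }i,j).$$

Fix $i,j$ and let $L=|\hat B_i-\hat B_j|$. Every column of $\hat B_T^\sharp$ has norm at most $\theta$ by Screening. The same holds for $G$, by Lemma 2 applied to singletons. Hence, in both functions, each coefficient indexed by $T$ is at most $\theta(L+2)$ in absolute value.

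Since $\|\hat B_T^\sharp\|\le2$ and $\|G\|\le2$, both coefficient vectors have norm at least $\max\{\gamma,L-3\}$. This is at least $\gamma(L+2)/6$, as one checks separately for $L\le4$ and $L>4$. Lemma 3 therefore applies with $\vartheta=6\theta/\gamma$, and its error is at most $Ck^3p^{-1/25}=o(1)$. Now take $t'=t-\sqrt\gamma$ and use $\mathbb P(\gamma|\zeta_0|>\sqrt\gamma)\to0$ to obtain (EC.3).

**Step 3: Comparison with the Bayes rule.** From here on, $\mu$, $\bar\mu$, and $\hat\imath$ are evaluated at $(\xi_J,g)$. Define
$$A=W-W^\sharp=K(K+I)^{-1}W,\qquad D=B_T-A.$$
Since $B_TW^\top=K$, we have $DW^\top=0$, $AA^\top=Q$, and $DD^\top=V$, with $Q$ and $V$ as in (5). Put
$$M=a+B_J\xi_J+Ag,\qquad U=Dg.$$
Then $\mu=M+U$. Given $\xi_J$, the pair $(M,U)$ has the law (5), so Lemma 1 applies to it.

Pseudo-inverses satisfy $\|W_1^+-W_2^+\|\le3\max\{\|W_1^+\|^2,\|W_2^+\|^2\}\|W_1-W_2\|$ (Stewart 1977, Theorem 3.3). As $W^\sharp=(W^+)^\top$, (EC.2) gives $\|\bar B_T-A\|\le13\eta$.

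Let $\Pi=\hat B_T^\top\hat B_T^\sharp$ be the projection onto the row space of $\hat B_T$. Because $DW^\top=0$,
$$\|D\Pi\|=\|D(\hat B_T-W)^\top\hat B_T^\sharp\|\le2\eta.$$
Put $U^\circ=D(I-\Pi)g$. Its covariance is at most $V\preceq I$. It is independent of $\bar\mu$, which depends on $g$ only through $\Pi g$. Consequently $U^\circ_{\hat\imath}$ has mean zero and variance at most one.

Let $\Delta=|\bar\mu-M|_\infty+|U-U^\circ|_\infty$. We have
$$\bar\mu-M=(\hat a-a)+\gamma\zeta+G_J\xi_J+(\bar B_T-A)g.$$
Therefore
$$\mathbb E\Delta\le\eta+\sqrt k\,\eta\,\mathbb 1\{J\ne\emptyset\}+(\gamma+15\eta)\sqrt{2\log(2k)}=o(\sqrt{\log k}).\tag{EC.4}$$
Since $\hat\imath$ maximizes $\bar\mu$, we have $M_{\hat\imath}\ge\max_iM_i-2|\bar\mu-M|_\infty$. Thus
$$R'\le F-U^\circ_{\hat\imath}+2\Delta.\tag{EC.5}$$

**Step 4: The three claims.** The bounds above are uniform over the event of Lemma 2, whose complement has probability $o(1)$.

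*Part 1.* Lemma 1(2), (EC.4), and (EC.5) give $R'\le(\kappa+o_{\mathbb P}(1))\sqrt{2\log k}$. By (EC.3), $\mathbb P(R\ge z)\to0$.

*Part 2.* Fix $y'<y$ and $0<\epsilon<y'/2$. By (EC.4), with probability $1-o(1)$, both $|\mu_--\bar\mu_--U^\circ_-|$ and $|\bar\mu_--M_-|$ are at most $\epsilon$. In that case, $R'\ge\sqrt2y'$ implies
$$-\operatorname{sign}(\bar\mu_-)\,U^\circ_-\ge y'-\epsilon+|\bar\mu_-|.$$
The variable $U^\circ_-$ is centered normal, is independent of $\bar\mu$, and has variance at most $u=\operatorname{Var}U_-$. By Lemma 1(3),
$$\begin{aligned}\mathbb P(R'\ge\sqrt2y')&\le\mathbb E\,\Phi\left(-\frac{y'-\epsilon+|\bar\mu_-|}{\sqrt u}\right)+o(1)\\&\le\mathbb E\,\Phi\left(-\frac{y'-2\epsilon+|M_-|}{\sqrt u}\right)+o(1)\le\rho(y'-2\epsilon)+o(1).\end{aligned}$$
The claim follows from (EC.3) and the continuity of $\rho$.

*Part 3.* Lemma 1(1), (EC.4), and (EC.5) give $\mathbb ER'\le\kappa w_k+o(1)$. Integrating (EC.3) over $[0,t_0]$ yields $\mathbb E\min\{R,t_0\}\le\kappa w_k+o(1)$ for each fixed $t_0$.

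It remains to control the tail. We always have $R\le2|\bar\mu-\mu|_\infty$ at the actual covariates, and $\|\bar B-\hat B\|\le2$. Also $\mathbb E\Lambda_{ii}^2\le1+\nu/(\nu-2)$. Hence the unconditional second moment satisfies $\mathbb ER^2\le Ck$. So $\mathbb ER\le\kappa w_k+o(1)+Ck/t_0$, and we let $t_0\to\infty$. ∎

## EC.4. Proof of Theorem 2

Fix $z$, and hence the unit $\tau$. For $s>0$, consider the prior under which $a=0$ and the $B_{il}$ are independent $\mathcal N(0,s^2/p)$. It suffices to bound the performance averaged over a prior.

Suppose that a procedure takes $n_i$ samples of alternative $i$, and put $q_i=n_i\tau^2/(pv\sigma^2)$. A sample at $(1,x)$ adds $\tau^2xx^\top/(v\sigma^2)$ to the precision matrix of $B_i$. Since $|x|^2\le p$, the total addition $H_i$ has trace at most $p^2q_i$.

The sampling and stopping rules cancel in Bayes' formula. Given the data, the rows $B_i$ are therefore independent normal vectors with covariances $\Sigma_i=(pI/s^2+H_i)^{-1}$. By the inequality of arithmetic and harmonic means,
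$$\|\Sigma_i\|\le\frac{s^2}{p},\qquad\operatorname{tr}\Sigma_i\ge\frac{s^2}{1+s^2q_i}.\tag{EC.6}$$
Because $\xi_1$ has a finite fourth moment, every fixed symmetric $\Sigma$ with $\|\Sigma\|\le s^2/p$ satisfies
$$\mathbb E(\xi^\top\Sigma\xi-\operatorname{tr}\Sigma)^2\le Cs^4/p.\tag{EC.7}$$

*Part 1.* Take $z^2=(1-\epsilon/2)\,2\kappa^2\log k$ and $s^2=1/\varphi$. The average of the $q_i$ is at most $1-\epsilon/2$. So at least $\epsilon k/2$ alternatives have $q_i\le1$. Use the prior for these rows and set the other rows to zero.

Given $\xi$, the nonzero $\mu_i$ are independent $\mathcal N(0,s^2|\xi|^2/p)$. Hence $\max_i\mu_i\ge(s-o_{\mathbb P}(1))\sqrt{2\log k}$.

Given $\xi$, their posterior means $M_i$ are centered normal with variances $s^2|\xi|^2/p-\xi^\top\Sigma_i\xi$. Use (EC.6), (EC.7), Chebyshev's inequality, and $k=o(p)$. These variances are simultaneously at most $s^4/(1+s^2)+o_{\mathbb P}(1)$. Thus
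$$\max_iM_i\le\big(s^2/\sqrt{1+s^2}+o_{\mathbb P}(1)\big)\sqrt{2\log k}.$$

For any policy, $\mu_{\hat\imath}-M_{\hat\imath}$ has mean zero and variance at most $s^2$. By (EC.1), $R\ge(\kappa-o_{\mathbb P}(1))\sqrt{2\log k}$. This exceeds $z$ with probability tending to one, uniformly over allocations and policies.

*Part 2.* Take $z=\sqrt2y$ and any fixed $s>0$. Then $q=(q_1+q_2)/2$ satisfies $\mathbb Eq\le1$. Let $c=(B_1-B_2)^\top/\sqrt2$, so that $\mu_-=c^\top\xi$. Let $\bar c$ and $\Sigma=(\Sigma_1+\Sigma_2)/2$ be its posterior mean and covariance, and put $u=\operatorname{tr}\Sigma$. By (EC.6) and convexity,
$$s^2/(1+s^2q)\le u\le s^2.$$

As in the proof of Lemma 1(3), the probability of incorrect selection given the data and $\xi$ is at least
$$\Phi\left(-\frac{y+|\bar c^\top\xi|}{\sqrt{\xi^\top\Sigma\xi}}\right).$$
This is a bounded Lipschitz function of $(\bar c^\top\xi,\xi^\top\Sigma\xi)$.

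By (EC.7), we may replace $\xi^\top\Sigma\xi$ by $u$. Jensen's inequality gives $\mathbb E|\bar c|_\infty\le\mathbb E|c|_\infty\to0$. Also $|\bar c|^2+u=\mathbb E[|c|^2\mid\text{data}]$, which tends to $s^2$ in mean. These limits are uniform over procedures. The Lindeberg central limit theorem, applied to $\bar c^\top\xi$ given the data, now yields
$$\mathbb P(R\ge z)\ge\mathbb E\,e(u)-o(1),\qquad e(u)=\mathbb E_Z\,\Phi\left(-\frac{y+\sqrt{s^2-u}\,|Z|}{\sqrt u}\right).$$

The function $e$ is increasing. Its value at $s^2/(1+s^2q)$ is the Bayes error for a $\mathcal N(0,s^2)$ variable observed with noise variance $1/q$, namely
$$2\,\mathbb E_Z\big[\Phi(-\sqrt q\,sZ)\,\mathbb 1\{sZ\ge y\}\big].$$
This is convex and decreasing in $q$. By Jensen's inequality, its mean is at least its value at $q=1$. Choosing $s$ to attain $\rho(y)$ proves the claim.

*Part 3.* Under two-stage sampling, $S$ is independent of $B$ and $\xi$. The posterior depends on the data only through the pairs $(N_i,\hat\beta_i)$. By (1), conditioning on $S$ therefore reduces the Bayes problem to that of a deterministic allocation with $n_i=mN_i$.

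Choose $\sigma$ so large that $n_0\delta^2/(h^2\sigma^2)\to0$. The chi-square tail bound then gives
$$\max_i|q_i-1|\to0\quad\text{in probability}.\tag{EC.8}$$
Here $H_i=pq_iI$. Given $S$ and $\xi$, the posterior means are independent, and the Bayes regret is
$$\frac{|\xi|}{\sqrt p}\left(s\,w_k-\mathbb E_Z\max_i\sqrt{\frac{s^4q_i}{1+s^2q_i}}\;Z_i\right).$$
Its expectation tends to $f(s)w_k$, which equals $\kappa w_k$ for $s^2=1/\varphi$. ∎

## EC.5. Proof of Theorem 3

*The constant $z_*$.* The upper bounds follow from Theorem 1(1) and 1(2).

For the lower bound with $k\to\infty$, suppose that $z^2\le(1-2\epsilon)\,2\kappa^2\log k$. Take a common variance large enough for (EC.8), and condition on $S$ as in §EC.4. With probability tending to one, the resulting allocation satisfies the hypothesis of Theorem 2(1). The proof of that result uses a prior on alternatives with $q_i\le1$ in its own normalization. By (EC.8), all $k$ alternatives qualify with probability tending to one, so we may use the prior on all rows, which does not depend on $S$. Hence no policy is valid for large $p$.

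For $k=2$, suppose that $z\le\sqrt2y'$ with $y'<y<\rho^{-1}(\alpha)$. By (2) and the bound following it, the expected sample size is at most $4y^2pv\sigma^2/\delta^2$ when $\sigma$ is large. Since $\rho(y)>\alpha$, Theorem 2(2) rules out validity.

*The constant $z_{\rm TS}$.* With probability $1-o(1)$, all denominators in (3) equal $\sqrt2(1+o(1))$. Hence, for some $\epsilon_p\to0$,
$$\Phi\left(\frac{z_{\rm TS}}{\sqrt2(1+\epsilon_p)}\right)^{k-1}-o(1)\le1-\alpha\le\Phi\left(\frac{z_{\rm TS}}{\sqrt2(1-\epsilon_p)}\right)^{k-1}+o(1).$$
This gives $z_{\rm TS}\to\sqrt2\,\Phi^{-1}(1-\alpha)$ for $k=2$, and $z_{\rm TS}^2\sim4\log k$ as $k\to\infty$.

*The constant $z_{\rm LS}$.* Given $S$ and $X$, the prediction errors $e_i=X^\top(\hat\beta_i-\beta_i)/\tau$ are independent centered normal variables. Their variances are simultaneously at most $1+o_{\mathbb P}(1)$. If $i^*$ is the best alternative at $X$, the least-squares policy has $R\le\max_ie_i-e_{i^*}$. So $z=(1+\epsilon)\sqrt{2\log k}$ is eventually valid.

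Conversely, take the GSC with alternative 1 best, and a common variance large enough for (EC.8). All the error variances then tend to one. The selection is incorrect whenever $\max_{i\ge2}e_i-e_1>z$. This has probability tending to one if $z\le(1-\epsilon)\sqrt{2\log k}$. ∎
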